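# THE PASS COMPLEXITY OF α-FAIR TASK WEIGHTING IN MULTI-TASK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash-MTL and FairGrad weight $K$ tasks by solving a nonlinear equation in the Gram matrix of the task gradients, at a cost of $K$ backward passes per step. The recent ROWA method pursues the same equation, for every fairness level $\alpha$, with one backward pass per step. We determine how many passes the equation requires. Let $\kappa$ be the ratio of the largest gradient norm to the best common descent rate. For every fixed $\alpha\in(0,\infty)$, the answer is
$$\widetilde\Theta\Big(\min\Big\{K,\ \big(K\kappa^{\max\{2\alpha,\,1+\alpha\}}\big)^{1/(3\alpha+1)}\Big\}\Big).$$
For bounded $\kappa$, this is $K^{1/4}$ for Nash bargaining and $K^{1/7}$ for $\alpha=2$. The upper bound is deterministic, converges linearly, and observes only the rates at which the losses change along weighted gradients. The lower bound holds for randomized methods, even when each weight is needed only within a factor of two. A polynomial lower bound remains when the previous Jacobian is free. We also obtain tight bounds for every preference vector, and for computing the fair direction to any small error. At fixed error, the direction can be computed with only polylogarithmic dependence on $K$, while the weights cannot.

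## 1 INTRODUCTION

Multi-Task Learning (MTL) trains one model on several losses, so each update must divide progress among the tasks. Ban & Ji (2024) describe this division by an $\alpha$-fair utility. Their family contains Nash-MTL (Navon et al., 2022) at $\alpha=1$ and approaches MGDA (Désidéri, 2012) as $\alpha\to\infty$. The optimal task weights solve an equation in the Gram matrix of the gradients. Standard implementations form this matrix with $K$ backward passes.

A cheaper signal is available. After a short step along a weighted gradient, the $K$ loss changes reveal the product of the Gram matrix with the weight vector. FAMO (Liu et al., 2023) uses this signal for $\alpha=\infty$. ROWA (Anonymous, 2026) uses it for general $\alpha$ and general preferences, taking one mirror descent step on the residual of the weight equation. Its convergence theorem concerns Pareto stationarity, which fixed weights also attain. It does not say whether the learned weights are the $\alpha$-fair ones. This leaves the underlying question open:

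*How many passes does it take to find the α-fair weights, and how does the answer depend on α?*

We answer this question up to logarithmic factors. Our contributions are the following.

- **A method with sublinear cost in $K$.** We introduce NYWA (NYström Weight Adaptation). It uses the same signal as ROWA and solves the weight equation to high accuracy with the number of passes in Table 1.
- **A matching lower bound.** No deterministic or randomized method does better, for any $\alpha$ and any preference vector. Hence no finite $\alpha$ admits an $\mathcal O(1)$-pass method for the weights. This stays true with a warm start, unless the gradients barely move.
- **The cost of the direction.** Computing the fair direction to error $\epsilon$ costs the smaller of $(\kappa/\epsilon)^{2/3}$ and the cost of the weights.

Table 1: Passes necessary and sufficient for the weights under equal preferences, up to logarithmic factors. Each entry is capped at $K$.

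| $\alpha$ | $1/2$ | $1$ (Nash) | $2$ | $5$ |
|---|---|---|---|---|
| Forming the Gram matrix | $K$ | $K$ | $K$ | $K$ |
| This paper (tight) | $K^{2/5}\kappa^{3/5}$ | $K^{1/4}\kappa^{1/2}$ | $K^{1/7}\kappa^{4/7}$ | $K^{1/16}\kappa^{5/8}$ |

## 2 RELATED WORKS

**Task weighting.** Nash-MTL and FairGrad solve the weight equation after computing all task gradients. For $\alpha=1$, it is the diagonal scaling problem for positive semidefinite matrices (Khachiyan & Kalantari, 1992). Zhao (2026) studies it as a risk budgeting problem, again with all gradients available. Among methods that avoid task-specific gradients, Chen et al. (2026) use zeroth-order hypergradients. Zhang et al. (2025) track the MGDA direction at every iteration, with total complexity $\mathcal O(\epsilon^{-11})$. We know of no earlier characterization of the pass complexity for any finite $\alpha$.

**Matrix-vector complexity.** The case $\alpha=\infty$ is a maximum-margin problem. Karmarkar et al. (2026a) solve it to additive error $\epsilon$ with $\widetilde{\mathcal O}(\epsilon^{-2/3})$ products. Kornowski & Shamir (2024) prove a matching deterministic lower bound, and Wu & Fang (2026) treat randomized methods. These are the closest results to ours, and the exponent $2/3$ in our direction bound extends theirs. We borrow from Karmarkar et al. the idea of charging slow iterations to a weighted Frobenius norm. Our new ingredients handle the curvature of the fairness term, which degenerates as a weight grows. This degeneration produces the exponent $1/(3\alpha+1)$.

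**Proof tools.** Exact minimization over the span of past gradients is a classical route to acceleration (Nemirovski & Yudin, 1983; Drori & Taylor, 2020). We combine it with the dyadic argument of Rademacher and Menshov. Our lower bound uses the fact that adaptive queries leave a smaller random matrix unexplored, as in Braverman et al. (2020).

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $e_i$ is a coordinate vector, and $\lambda:=\log(eK)$. Constants may depend on $\alpha$, which is fixed. A tilde hides factors polylogarithmic in $K$, $\kappa$, $1/\epsilon$ and $1/\min_i c_i$, where $c$ is the preference vector.

## 3 PRELIMINARIES

### 3.1 THE α-FAIR WEIGHT EQUATION

Fix the model parameter $\theta$. Let $A\in\mathbb R^{K\times d}$ have rows $g_i=\nabla l_i(\theta)$, and let $M=AA^\top$. Fix preferences $c_i>0$ with $\sum_i c_i=1$. The fair direction is
$$d^\star=\arg\max_{\|v\|\le1,\ Av\ge0}\ \sum_{i=1}^K c_i\frac{(g_i^\top v)^{1-\alpha}}{1-\alpha},\tag{1}$$
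with logarithmic utilities when $\alpha=1$. The fair weights $w^\star>0$ solve
$$(Mw)_i=(c_i/w_i)^{1/\alpha},\qquad i\in[K].\tag{2}$$
This is the equation behind FairGrad and ROWA. The optimality conditions of (1) give $d^\star=x^\star/\|x^\star\|$, where $x^\star:=A^\top w^\star$. Rescaling $A$, or the right side of (2), multiplies all weights by one common factor. We therefore normalize by a known bound on the gradient norms.

**Assumption 1.** $\|g_i\|\le1$ for all $i$, and $\|A^\top w\|\ge\|w\|_1/\kappa$ for all $w\ge0$, where $\kappa\ge1$ is known.

The second condition says that the usual Pareto stationarity measure at $\theta$ is at least $1/\kappa$. The gradients need not be linearly independent.

Let $\Phi(w)=\sum_i\phi_i(w_i)$, where $\phi_i'(s)=-(c_i/s)^{1/\alpha}$ and $\phi_i(0)$ is the limiting value. The function $\frac12\|A^\top w\|^2+\Phi(w)$ is strictly convex and coercive on $w\ge0$. Its minimizer is positive because $\phi_i'(0+)=-\infty$. Hence (2) has exactly one solution.

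### 3.2 THE COST OF TASK WEIGHTING

A *pass* returns $A^\top w$ for a chosen $w$ (a backward pass), or $Ax$ for a chosen $x$ (a forward-mode pass). A *probe* returns
$$Mw=\lim_{\eta\to0}\frac{\boldsymbol L(\theta)-\boldsymbol L(\theta-\eta A^\top w)}{\eta},\qquad \boldsymbol L=(l_1,\dots,l_K).$$
A probe costs two passes, and it is the exact form of the signal used by ROWA. Answers are exact, and other computation is not counted. We study two problems for $0<\epsilon\le1/2$.

- **Weights.** Output $\hat w$ with $|\hat w_i/w_i^\star-1|\le\epsilon$ for all $i$.
- **Direction.** Output $\hat d$ with $\|\hat d-d^\star\|\le\epsilon$.

Let $c_{(1)}\le\dots\le c_{(K)}$ be the sorted preferences, and put $p:=\max\{2\alpha,1+\alpha\}$. Both problems are governed by
$$n_\star:=\max\big\{n\in[K]:\ n^{3\alpha+1}c_{(n)}\le\kappa^{p}\big\}.\tag{3}$$
For equal preferences, $n_\star=\min\{K,\lfloor(K\kappa^p)^{1/(3\alpha+1)}\rfloor\}$.

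## 4 THE NYWA FRAMEWORK

Section 4.1 describes the method, Section 4.2 states its complexity, and Section 4.3 discusses implementation.

### 4.1 ALGORITHMIC DESIGN

**Step 1) Fair weights for a low-rank model.** Let the columns of $Q$ be the vectors probed so far. Let $V$ be the column span of $A^\top Q$, with orthogonal projector $P_V$. Then
$$\|P_VA^\top w\|^2=w^\top MQ\,(Q^\top MQ)^{+}\,Q^\top Mw.$$
This is the Nyström approximation of $w^\top Mw$, and it is determined by the observed answers $MQ$. For a budget $S$ and a smoothing level $\mu\ge0$, define
$$\mathcal W=\{w\ge0:\|w\|_1\le S\},\qquad \Phi_\mu(w)=\Phi(w)+\mu\sum_i w_i\log\frac{w_i}{S},$$
$$f_V(w)=\tfrac12\|P_VA^\top w\|^2+\Phi_\mu(w),\qquad w_V=\arg\min_{\mathcal W}f_V,\qquad x_V=P_VA^\top w_V.$$
The basic iteration probes $w_V$, which enlarges $V$. We measure progress by the gap
$$\Gamma(V):=\min_{\mathcal W}f_{\mathbb R^d}-\min_{\mathcal W}f_V.$$

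**Step 2) Probing the heavy tasks.** To solve (2), we must eventually set $\mu=0$. The remaining curvature, $\phi_i''(s)=(c_i/s)^{1/\alpha}/(\alpha s)$, is weak when the preference is small or the weight is large. We therefore probe $e_i$ for the least preferred tasks, and for any task whose weight exceeds a cap $\omega$. The heavy tasks can change from one iteration to the next. The analysis shows that only $\widetilde{\mathcal O}(S/\omega)$ tasks are ever heavy.

**Algorithm 1** NYWA for the weights.

*Subroutine* $\mathrm{Phase}(\mu,\omega,\Gamma')$. Repeat the following as many times as Lemma 2 requires for gap at most $\Gamma'$. Compute $w_V$. If some $i\notin I$ has $(w_V)_i>\omega$, probe $e_i$ and add $i$ to $I$. Otherwise probe $w_V$.

1. Let $I$ be the $n_\star$ least preferred tasks, and probe $e_i$ for each $i\in I$. If $n_\star=K$, solve (2) directly.
2. Set $S=\kappa^{p/(1+\alpha)}$, $n=n_\star+1$ and $\delta=S/(\alpha n^3)$.
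3. Run $\mathrm{Phase}(\mu,\infty,\mu S)$ for $\mu=S,S/2,S/4,\dots$, ending with the first $\mu\le\delta$.
4. Run $\mathrm{Phase}(0,S/n,\Gamma_\epsilon)$, with $\Gamma_\epsilon$ as in Appendix A, and output $w_V$.

### 4.2 PASS COMPLEXITY ANALYSIS

**Theorem 1.** *Fix $\alpha\in(0,\infty)$. Under Assumption 1, for every preference vector:*

*(a) Algorithm 1 solves the weight problem with $\widetilde{\mathcal O}(n_\star)$ probes.*

*(b) A deterministic method solves the direction problem with $\widetilde{\mathcal O}(\min\{n_\star,(\kappa/\epsilon)^{2/3}\})$ probes and one final backward pass.*

The proof is in Appendix A.

**Remark 1.** The exponent comes from a balance of two costs. With cap $S/n$, about $n$ tasks are probed individually. The others have curvature at least $\delta/w_i$, where $\delta\approx(c_{(n)}n/S)^{1/\alpha}$, and they cost about $(S/\delta)^{1/3}$ probes. The two costs agree when $n^{3\alpha+1}c_{(n)}=S^{1+\alpha}$, which is (3).

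### 4.3 IMPLEMENTATION CONSIDERATIONS

Algorithm 1 stores $Q$ and $MQ$, which take $\widetilde{\mathcal O}(Kn_\star)$ numbers. It keeps no vector of model dimension between probes. Each model problem is convex, with $K$ variables and a low-rank quadratic term. Our guarantees assume exact probes and exact model solves. They are asymptotic, and we make no claim about running time on benchmarks with few tasks.

## 5 OPTIMALITY RESULTS

### 5.1 MATCHING LOWER BOUNDS

The lower bounds allow arbitrary adaptive passes, randomization, and success probability $2/3$. Below, $C_\alpha>0$ depends only on $\alpha$, and $\epsilon_0>0$ is an absolute constant. The proofs are in Appendix B.

**Theorem 2.** *Fix $\alpha\in(0,\infty)$, $\kappa\ge6$ and any preference vector. In the worst case under Assumption 1:*

*(a) Finding all weights within a factor of two, even up to a common rescaling, takes at least $\lfloor C_\alpha n_\star\rfloor$ passes.*

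*(b) For $\epsilon\le\epsilon_0$, the direction problem takes at least $\lfloor C_\alpha\min\{n_\star,(\kappa/\epsilon)^{2/3}\}\rfloor$ passes.*

An online method also has information from earlier steps. For $\rho\in(0,1]$, let $n_\star(\rho)$ be given by (3) with $\rho^{2\alpha}\kappa^p$ in place of $\kappa^p$. Set it to zero if no $n$ qualifies.

**Theorem 3.** *In the setting of Theorem 2(a), suppose the method is given a matrix $A'$ that satisfies Assumption 1 and whose rows are within $\rho$ of those of $A$. It still needs $\lfloor C_\alpha n_\star(\rho)\rfloor$ passes.*

### 5.2 CONSEQUENCES

**1) Online adaptation.** For $L$-smooth losses, a step of length $\rho/L$ can move each gradient by $\rho$. Take equal preferences and fixed $\rho$ and $\kappa$. Then updating the fair weights after one step costs $\widetilde\Theta(K^{1/(3\alpha+1)})$ passes, even if the previous Jacobian is known exactly. A constant number of passes can suffice only if $\rho=\mathcal O(K^{-1/(2\alpha)})$.

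**2) Weighted-Chebyshev preferences.** ROWA uses $c_i\propto r_i\exp(r_il_i/\tau)$. Suppose the $r_i$ are equal, and half of the values $r_il_i$ lie at least $(3\alpha+1)\tau\log K$ below the largest. Those tasks have $c_i\le K^{-(3\alpha+1)}$, so $n_\star\ge\lfloor K/2\rfloor$. In this regime, computing all $K$ gradients is optimal for the weights up to a constant factor.

**3) Evaluations at other parameters.** Theorem 2 also covers methods that evaluate losses and weighted gradients anywhere. The bounded smooth losses $l_i(\theta)=1+\sin(g_i^\top\theta)$ have Jacobian $A$ at the origin, and each such evaluation can be simulated with two passes.

## 6 CONCLUSION

We determined the pass complexity of $\alpha$-fair task weighting, up to logarithmic factors, for every finite $\alpha>0$ and every preference vector. With equal preferences and bounded $\kappa$, the weights cost $K^{1/(3\alpha+1)}$ passes, so stronger fairness is cheaper. The exponent vanishes only in the max-min limit. Randomization gives no polynomial improvement. The complexity with mini-batch noise remains open.

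## A PROOF OF THEOREM 1

**Lemma 1.** *Let $S^\star=\|w^\star\|_1$. Then $1\le S^\star\le\kappa^{p/(1+\alpha)}$, and $w_i^\star\ge c_i(S^\star)^{-\alpha}$ for all $i$.*

*Proof.* Let $u=Ax^\star$. Then $u_i\le\|x^\star\|\le S^\star$ and $w_i^\star=c_iu_i^{-\alpha}$. This gives the last claim, and summing it gives $S^\star\ge1$.

For the upper bound, use $(S^\star/\kappa)^2\le\|x^\star\|^2=\sum_iw_i^\star u_i$. If $\alpha\ge1$, Hölder's inequality bounds this sum by
$$\sum_ic_i^{1/\alpha}(w_i^\star)^{1-1/\alpha}\le(S^\star)^{1-1/\alpha},$$
so $(S^\star)^{1+\alpha}\le\kappa^{2\alpha}$. If $\alpha<1$, the sum equals $\sum_ic_iu_i^{1-\alpha}\le\|x^\star\|^{1-\alpha}$. Hence $\|x^\star\|\le1$ and $S^\star\le\kappa$. ∎

We record three properties of the model. As in Section 3.1, every $w_V$ is positive.

**Duality.** The function
$$F(x)=\tfrac12\|x\|^2+\max_{w\in\mathcal W}\{-\langle w,Ax\rangle-\Phi_\mu(w)\}$$
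is 1-strongly convex. By the optimality condition for $f_V$, the vector $w_V$ attains the maximum at $x=x_V$. Thus $F(x_V)=-f_V(w_V)$, and $x_V-A^\top w_V$ is a subgradient of $F$ at $x_V$. In particular, $x^\circ:=x_{\mathbb R^d}$ minimizes $F$, and
$$\tfrac12\|x_V-x^\circ\|^2\le\Gamma(V)=F(x_V)-F(x^\circ)\le\langle A^\top w_V-x_V,\ x^\circ\rangle.\tag{4}$$
The last step uses $A^\top w_V-x_V\perp x_V$.

**Monotonicity.** Let $D_i$ be the Bregman divergence of the $i$-th summand of $\Phi_\mu$. For $V\subseteq V'$, the optimality of $w_V$ gives
$$\Gamma(V)-\Gamma(V')=f_{V'}(w_{V'})-f_V(w_V)\ \ge\ \tfrac12\|(P_{V'}-P_V)A^\top w_{V'}\|^2+\sum_iD_i\big((w_{V'})_i,(w_V)_i\big).\tag{5}$$

**Changing $\mu$.** On $\mathcal W$, the entropy term $\sum_iw_i\log(w_i/S)$ lies in $[-S\lambda,0]$. Lowering $\mu$ to $\mu'$ therefore changes $\Gamma(V)$ by at most $(\mu-\mu')S\lambda$.

**Lemma 2.** *Suppose that, for each $i$ initially outside $I$, the $i$-th summand of $\Phi_\mu$ has second derivative at least $\delta/s$ at every $s\in(0,\omega]$. Suppose the initial gap satisfies $\Gamma_0\le3\delta S\lambda$. Then $\mathrm{Phase}$ reaches gap at most $\Gamma'$ within*
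$$\mathcal O\Big(\lambda^3\frac S\omega+\Big(1+\lambda\Big(\frac S\delta\Big)^{1/3}\Big)\log\Big(2+\frac{\delta S\lambda}{\Gamma'}\Big)\Big)$$
*probes.*

*Proof.* Write $V_t,w_t,x_t,\Gamma_t$ for the state after $t$ probes of the phase. While the gap is positive, (4) shows that probing $w_t$ enlarges $V_t$. Each task is probed at most once. So it suffices to consider times $t\le N$, where $N\le2K$ and $\Gamma_t>0$ for $t<N$.

*The running maximum of the weights.* For $i$ initially outside $I$, put
$$h_{t,i}=\sqrt{\min\{w_{t,i},\omega\}},\qquad W_i=\max_{t\le N}h_{t,i}^2.$$
For positive $u,v$, let $\bar u,\bar v$ be their truncations at $\omega$. The integral form of the Bregman divergence gives
$$D_i(u,v)\ge\delta\big(\bar u\log(\bar u/\bar v)-\bar u+\bar v\big)\ge\delta(\sqrt{\bar u}-\sqrt{\bar v})^2.$$
By (5),
$$\|h_t-h_s\|^2\le(\Gamma_s-\Gamma_t)/\delta\qquad\text{for all }s<t.\tag{6}$$
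Each interval $[0,t]$ is a union of dyadic intervals of distinct lengths. Hence
$$\sqrt{W_i}\le h_{0,i}+\sum_{0\le j\le\log_2N}\Big(\sum_{k:\,(k+1)2^j\le N}\big(h_{(k+1)2^j,i}-h_{k2^j,i}\big)^2\Big)^{1/2}.$$
Take the Euclidean norm over $i$. For each $j$, the bounds (6) telescope, so
$$\sum_iW_i\le\Big(\sqrt S+(1+\log_2N)\sqrt{\Gamma_0/\delta}\Big)^2=\mathcal O(S\lambda^3).\tag{7}$$
A task probed during the phase has $W_i=\omega$. There are therefore $\mathcal O(\lambda^3S/\omega)$ such probes.

*Progress of one probe.* Call a probe of $w_t$ *regular* if $w_{t+1}$ is also at most $\omega$ outside the current set $I$. Every irregular probe, except possibly the last, is followed by a task probe. It remains to count regular probes.

For a regular probe, write $A^\top w_t-x_t=\gamma_tv_t$ with $\gamma_t>0$ and $\|v_t\|=1$. Then $V_{t+1}=V_t\oplus\mathbb Rv_t$, so these vectors $v_t$ are orthonormal. Also $g_i^\top v_t=0$ for $i\in I$. Put
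$$\Delta_t=\Gamma_t-\Gamma_{t+1},\qquad\sigma_t^2=\sum_iW_i(g_i^\top v_t)^2.$$
For $i\notin I$, we have $|w_{t,i}-w_{t+1,i}|\le2\sqrt{W_i}\,|h_{t,i}-h_{t+1,i}|$. By (5) and (6),
$$\gamma_t=\langle Av_t,w_{t+1}\rangle+\langle Av_t,w_t-w_{t+1}\rangle\le\sqrt{2\Delta_t}+2\sigma_t\sqrt{\Delta_t/\delta}.$$
Together with (4), this gives
$$\Gamma_t^2\le\Delta_t\cdot\big(4+8\sigma_t^2/\delta\big)\cdot\langle v_t,x^\circ\rangle^2.\tag{8}$$

*Halving the gap.* Consider $m$ regular probes, the first at time $s$, all with $\Gamma_t\ge\Gamma_s/2$. Summing over these probes,
$$\sum\Delta_t\le\Gamma_s,\qquad\sum\sigma_t^2\le\sum_iW_i,\qquad\sum\langle v_t,x^\circ\rangle^2\le\|x^\circ-x_s\|^2\le2\Gamma_s.$$
The second bound uses $\|g_i\|\le1$, and the third uses $v_t\perp x_s$. Take cube roots in (8), sum, and apply Hölder's inequality. The result is
$$m^3\le32m+64\sum_iW_i/\delta.$$
By (7), the gap halves within $\mathcal O(1+\lambda(S/\delta)^{1/3})$ regular probes. ∎

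**The smoothing phases.** For $\mu>0$, apply Lemma 2 with $\delta=\mu$ and $\omega=\infty$. The first phase has $\mu=S$ and starts with gap at most $S^2/2$. A later phase at level $\mu$ starts with gap at most $2\mu S+\mu S\lambda\le3\mu S\lambda$. So the lemma applies to every phase. Reaching level $\mu$ costs $\widetilde{\mathcal O}((S/\mu)^{1/3})$ probes in total. If we then remove the smoothing, the gap satisfies
$$\Gamma(V)\le2\mu S\lambda.\tag{9}$$

**Proof of (a).** We may assume $n_\star<K$. Steps 1–3 cost $\widetilde{\mathcal O}(n)$ probes. By (9), Step 4 starts with gap at most $2\delta S\lambda$.

By (3), every $i\notin I$ has $c_i>S^{1+\alpha}/n^{3\alpha+1}$. For $s\le S/n$, it follows that
$$\phi_i''(s)\ge\frac{(c_in/S)^{1/\alpha}}{\alpha s}\ge\frac{S}{\alpha n^3s}=\frac\delta s.$$
So Lemma 2 applies to Step 4.

Lemma 1 gives $w^\star\in\mathcal W$. Taking $V'=\mathbb R^d$ in (5) yields $D_i(w_i^\star,(w_V)_i)\le\Gamma(V)$. By homogeneity,
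$$D_i(w_i^\star,sw_i^\star)=w_i^\star(c_i/w_i^\star)^{1/\alpha}\,D(1,s),$$
where $D$ is the divergence for preference $1$. If $|s-1|\ge\epsilon$, then $D(1,s)\ge C'_\alpha\epsilon^2$ for some $C'_\alpha>0$. By Lemma 1, it therefore suffices to take
$$\Gamma_\epsilon=\tfrac12C'_\alpha\epsilon^2\,c_{(1)}^{1+1/\alpha}S^{-\alpha-1/\alpha}.$$
With this choice, Step 4 costs $\widetilde{\mathcal O}(n)$ probes. ∎

**Proof of (b).** Weights with relative error $\epsilon/(2\kappa)$ satisfy $\|A^\top\hat w-x^\star\|\le\epsilon\|x^\star\|/2$. Normalizing $A^\top\hat w$ gives the bound $\widetilde{\mathcal O}(n_\star)$.

For the other bound, try the budgets $S=1,2,4,\dots$ in turn, using only the smoothing phases and $I=\emptyset$. Let $w^S$ minimize the unsmoothed full objective over $\mathcal W$, and let $x^S=A^\top w^S$. Run the phases until $\mu\le\epsilon^2S/(1024\kappa^2\lambda)$, which costs $\widetilde{\mathcal O}((\kappa/\epsilon)^{2/3})$ probes. By (4) and (9), the unsmoothed model solution $\hat x=x_V$ satisfies
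$$\|\hat x-x^S\|\le\epsilon S/(16\kappa).$$
Stop at the first budget with $\|\hat x\|\le S/(2\kappa)$. This norm is determined by the probes. The test succeeds whenever $S\ge4\kappa\|x^\star\|$, so $\mathcal O(\log 2\kappa)$ budgets are tried.

At the stopping budget, $\|w^S\|_1\le\kappa\|x^S\|<S$. The budget constraint is inactive, so $x^S=x^\star$.

We claim that $\|x^\star\|\ge S/(5\kappa)$. If $S/2\le S^\star$, this follows from Assumption 1. Otherwise $S>2$ and $x^{S/2}=x^\star$. The test failed at budget $S/2$, so $\|x^\star\|\ge S/(4\kappa)-S/(32\kappa)$, which proves the claim.

Hence $\hat x/\|\hat x\|$ is within $2\|\hat x-x^\star\|/\|x^\star\|\le\epsilon$ of $d^\star$. One backward pass produces $\hat x=A^\top Q(Q^\top MQ)^+Q^\top Mw_V$. ∎

## B PROOFS OF THEOREMS 2 AND 3

Let $B\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries. We first show that few queries cannot find a vector that $B^{-1}$ stretches by order $n$. We then build tasks whose fair weights, and whose fair direction, reveal such a vector.

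**Lemma 3.** *There is an absolute constant $\Lambda$ with the following property. Suppose a randomized algorithm makes $N$ adaptive products with $B$ or $B^\top$, where $1\le N\le n/4$, and outputs a unit vector $q$. Then $\|B^{-1}q\|\le\Lambda\sqrt{Nn}$ with probability at least $0.9$. The same holds for $B^{-\top}$.*

*Proof.* We reveal at least as much as the algorithm asks. After $t$ queries, put $m=n-t$. We maintain the following invariant.

- $B$ is a known matrix plus $U_tB_tV_t^\top$, where $U_t,V_t$ are known and have $m$ orthonormal columns.
- Given everything revealed, the $m\times m$ matrix $B_t$ has independent $N(0,1/n)$ entries.
- $B^{-1}=C_t+R_tB_t^{-1}E_t^\top$, where $C_t,R_t,E_t$ are known and all singular values of $R_t,E_t\in\mathbb R^{n\times m}$ are at least $1$.

Initially $C_0=0$, and the other known matrices are the identity.

A product with $B$ is determined by $B_tv$ for a known unit vector $v$. Reveal $B_tv=sg$, where $s>0$ and $\|g\|=1$. Complete $v$ and $g$ to orthogonal matrices $[v\ V']$ and $[g\ U']$. Then
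$$[g\ U']^\top B_t[v\ V']=\begin{pmatrix}s&\xi^\top\\0&B_{t+1}\end{pmatrix}.$$
Here $s,g,\xi,B_{t+1}$ are independent. Moreover, $ns^2\sim\chi_m^2$, the vector $g$ is uniform on the sphere, and $\xi$ and $B_{t+1}$ have independent $N(0,1/n)$ entries. Reveal $\xi$ too. Block inversion preserves the invariant, with
$$C_{t+1}=C_t+\frac{(R_tv)(E_tg)^\top}{s},\qquad R_{t+1}=R_t\Big(V'-\frac{v\xi^\top}{s}\Big),\qquad E_{t+1}=E_tU'.$$
A product with $B^\top$ is handled in the same way, with the roles of $R$ and $E$ exchanged.

Put $Z_t=\|R_t\|_F^2-m$ and $Z'_t=\|E_t\|_F^2-m$. Both are nonnegative, with $\|R_t\|^2\le1+Z_t$ and $\|E_t\|^2\le1+Z'_t$. In the step displayed above, $Z'_{t+1}\le Z'_t$. Since $\mathbb E[\|\xi\|^2/s^2]=(m-1)/(m-2)$, the conditional expectation of $Z_{t+1}$ is
$$Z_t+1+\frac{\|R_tv\|^2}{m-2}.$$
Let $Y_t=(N+Z_t)(N+Z'_t)$. Since $m-2\ge N$, either type of query multiplies $\mathbb EY_t$ by at most $1+2/N$. Thus $\mathbb EY_t\le e^2N^2$ for all $t\le N$.

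The increment of $C_t$ has conditional mean zero. In the displayed step, its conditional second moment in Frobenius norm is
$$\|R_tv\|^2\cdot\frac{\|E_t\|_F^2}{m}\cdot\frac{n}{m-2}\le2(1+Z_t)\Big(1+\frac{Z'_t}m\Big)\le\frac{2Y_t}N.$$
The same bound holds for the other type of query. Hence $\mathbb E\|C_N\|_F^2\le2e^2N^2$.

Finally, condition on all revealed data, including $q$. The vector $B_N^{-1}E_N^\top q$ has the law of $\sqrt n\,\|E_N^\top q\|\,o/|\gamma|$, where $o$ is a uniform unit vector and $\gamma$ is an independent standard normal. Also,
$$\mathbb E\big[\|E_N^\top q\|^2\|R_No\|^2\big]\le\mathbb EY_N/N\le e^2N.$$
Markov's inequality and $\Pr(|\gamma|\le x)\le x$ now bound both terms of $B^{-1}q=C_Nq+R_NB_N^{-1}E_N^\top q$. Transposing gives the second claim. ∎

Enlarge $\Lambda\ge1$ so that, for all large $n$, the following holds with probability at least $0.9$. Here $B_{i\cdot}$ is the $i$-th row of $B$.
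$$\max_i\|B_{i\cdot}\|\le2,\qquad\|B^{-1}\|\le\Lambda n,\qquad\|B^{-1}e_1\|\le\Lambda\sqrt n,\qquad\|(BB^\top)^{-1}e_1\|_1\ge n^2/\Lambda.\tag{10}$$
The first bound is Gaussian concentration. The second holds because $n\sigma_{\min}(B)$ converges in law to a positive finite variable (Edelman, 1988). The third holds because $\|B^{-1}e_1\|^2\sim n/\chi_1^2$.

For the fourth, the bottom left singular vector of $B$ is uniform on the sphere. With probability as close to one as we wish, $(BB^\top)^{-1}e_1$ therefore has Euclidean norm $\Omega(n^{3/2})$, while its first entry $\|B^{-1}e_1\|^2$ is $\mathcal O(n)$. The remaining entries have a uniformly random direction, so their $\ell_1$ norm is $\Omega(n^2)$.

**The instance.** Let $4n\le K$ and $0<a\le b$. Set
$$\nu=\frac1{an^{3/2}},\qquad\beta=\frac{4\Lambda^3}{an^2}.$$
Label the $2n$ least preferred tasks by $(i,\pm)$, for $i\in[n]$, and call them *paired*. The gradients lie in $\mathbb R\times\mathbb R\times\mathbb R^n$:
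$$g_{i,\pm}=\big(a,\ \pm\beta\,\mathbb 1[i=1],\ \pm B_{i\cdot}\big),\qquad g_j=(-b,\ 2b,\ 0)\ \text{ for every other task }j.$$
One pass can be simulated with one product with $B$ or $B^\top$.

For $w\ge0$, let $S$ now denote the total weight of the paired tasks. Let $P$ be $b$ times the total weight of the other tasks, and put $y_i=w_{i,+}-w_{i,-}$. Then
$$A^\top w=(x_0,x_1,z):=(aS-P,\ \ 2P+\beta y_1,\ \ B^\top y).$$

**Lemma 4.** *Assume (10), and assume*
$$\nu\le\frac1{16\Lambda^4},\qquad n^{3\alpha+1}c_{(2n)}\le\frac{b^{1-\alpha}a^{-1-\alpha}}{64\cdot20^\alpha}.\tag{11}$$
*Then $\|A^\top w\|\ge a\|w\|_1/\sqrt3$ for all $w\ge0$. At the solution $w$ of (2),*
$$\min\{w_{i,+},w_{i,-}\}\le\frac S{32n}\ \text{ for all }i,\qquad\|z\|\le\frac{10\Lambda^4S}{n^{3/2}},\qquad\|x^\star\|\le4aS.$$

*Proof.* Since $y_1=\langle B^{-1}e_1,z\rangle$, every $w$ satisfies
$$\beta|y_1|\le4\Lambda^4\nu\|z\|\le\|z\|/4.\tag{12}$$
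Thus $x_0+x_1+\|z\|\ge aS+P\ge a\|w\|_1$, which proves the first claim.

Now let $w$ solve (2), and let $u=Mw>0$. The paired tasks have $u_{i,\pm}=t\pm q_i$, where
$$t=ax_0,\qquad q=\beta x_1e_1+BB^\top y.$$
Positivity gives $\|q\|_\infty<t$. In particular $x_0>0$, so $P<aS$ and $t\le a^2S$. We also have
$$\sum_{i,\pm}w_{i,\pm}u_{i,\pm}=tS+\beta x_1y_1+\|z\|^2.\tag{13}$$

*Coarse bounds.* The left side of (13) is at most $2tS$. Using $x_1=2P+\beta y_1$ and (12),
$$\|z\|^2\le tS+2P\beta|y_1|\le(aS)^2+aS\|z\|/2.$$
Hence $\|z\|\le2aS$, $\beta|y_1|\le aS/2$ and $|x_1|\le5aS/2$. These bounds give $\|x^\star\|\le4aS$.

The unpaired tasks have total preference at least $1/2$, and each has utility $b(2x_1-x_0)\le5abS$. So $aS/b\ge P/b\ge\frac12(5abS)^{-\alpha}$, that is,
$$S^{1+\alpha}\ge\frac{b^{1-\alpha}a^{-1-\alpha}}{2\cdot5^\alpha}.\tag{14}$$

*A lower bound on $t$.* We claim that $t\ge S/n^3$. If $x_0\ge aS/2$, then $t\ge S/(2\nu^2n^3)$, which suffices.

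Otherwise $P>aS/2$, so $x_1\ge aS/2$. Take $\ell_1$ norms in
$$\beta x_1(BB^\top)^{-1}e_1=(BB^\top)^{-1}q-y.$$
By (10), the left side has norm at least $2\Lambda^2S$, and the right side has norm at most $\Lambda^2n^3t+S$. The claim follows.

Combining the claim with (11) and (14) gives
$$c_{(2n)}(4/t)^\alpha\le S/(32n).$$
So every paired task with utility at least $t/4$ has weight at most $S/(32n)$. Each pair contains such a task, which proves the bound on the smaller weight.

*The bound on $z$.* Split the left side of (13) at utility $t/4$. It is at most
$$\frac{tS}4+2n\cdot\frac S{32n}\cdot2t\le tS.$$
Therefore $\|z\|^2\le\beta|x_1||y_1|$. By (12), $\|z\|\le10\Lambda^4\nu aS=10\Lambda^4S/n^{3/2}$. ∎

**Choice of parameters.** Theorem 2(a) follows from Theorem 3 with $\rho=1$. For Theorem 3, put $\bar n=n_\star(\rho)$. For Theorem 2(b), put $\rho=1$ and $\bar n=\min\{n_\star,(\kappa/\epsilon)^{2/3}\}$.

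Let $n=\lfloor\zeta\bar n\rfloor$, where $\zeta\le1/4$ is a small constant depending on $\alpha$. We may assume that $n$ exceeds any fixed constant, since otherwise the claimed bounds are zero for small enough $C_\alpha$. Set
$$a=\max\Big\{\frac6{\kappa\rho},\ \frac{16\Lambda^4}{n^{3/2}}\Big\},\qquad b=\begin{cases}a,&\alpha\ge1,\\1/\rho,&\alpha<1.\end{cases}$$
Then $a\le b\le1/\rho$ and $\beta\le1$, and the first condition in (11) holds. The second holds for small $\zeta$, by considering two cases.

- If $a=6/(\kappa\rho)$, then $b^{1-\alpha}a^{-1-\alpha}=\rho^{2\alpha}(\kappa/6)^p$. Since $2n\le n_\star(\rho)$, we have $n^{3\alpha+1}c_{(2n)}\le\zeta\rho^{2\alpha}\kappa^p$.
- Otherwise $b^{1-\alpha}a^{-1-\alpha}\ge a^{-2\alpha}=n^{3\alpha}/(16\Lambda^4)^{2\alpha}$. Since $c_{(2n)}\le2/K$, we have $n^{3\alpha+1}c_{(2n)}\le2\zeta n^{3\alpha}$.

Give the method access to $(\rho/3)A$. On the event (10), this matrix has rows of norm at most $1$, and Lemma 4 shows that it satisfies Assumption 1. The scaling leaves $d^\star$ unchanged and multiplies $w^\star$ by a common factor, so we keep the unscaled notation.

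Let $A'$ be the scaled matrix with $B$ and $\beta$ replaced by zero. It also satisfies Assumption 1, and its rows are within $\rho$ of the true ones. It carries no information about $B$.

**From weights to a stretched vector.** Suppose that, after a common rescaling, $\hat w$ is within a factor of two of the solution $w$. Put $\hat y_i=\hat w_{i,+}-\hat w_{i,-}$. The method can compute $\hat y/\|\hat y\|$ without knowing the rescaling.

Let $T^2=\sum_{i,\pm}w_{i,\pm}^2$, so that $T^2\ge S^2/(2n)$. By Lemma 4,
$$\sum_iw_{i,+}w_{i,-}\le S^2/(32n)\le T^2/16.$$
Therefore
$$\langle\hat y,y\rangle\ge\frac{T^2}2-4\sum_iw_{i,+}w_{i,-}\ge\frac{T^2}4,\qquad\|\hat y\|\le2T.$$
Since $\langle\hat y,y\rangle=\langle B^{-1}\hat y,z\rangle$, we obtain
$$\frac{\|B^{-1}\hat y\|}{\|\hat y\|}\ge\frac{T}{8\|z\|}\ge\frac n{120\Lambda^4}.$$

**From a direction to a stretched vector.** Take $\epsilon_0=1/(256\Lambda^5)$. Here
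$$\nu=\min\Big\{\frac{\kappa}{6n^{3/2}},\ \frac1{16\Lambda^4}\Big\},$$
so $\epsilon\le\nu/(16\Lambda)$ when $\zeta$ is small. Let $\hat z$ be the last block of $\|x^\star\|\hat d$. Again, the method can compute $\hat z/\|\hat z\|$. If $\|\hat d-d^\star\|\le\epsilon$, then
$$\|\hat z-z\|\le4\epsilon aS\le\frac{S}{4\Lambda n^{3/2}}.$$
Lemma 4 gives $\|y\|_1\ge S/2$, so $\|B^{-\top}z\|=\|y\|\ge S/(2\sqrt n)$. By (10), $\|B^{-\top}\hat z\|\ge S/(4\sqrt n)$. Also $\|\hat z\|\le11\Lambda^4S/n^{3/2}$. Hence
$$\frac{\|B^{-\top}\hat z\|}{\|\hat z\|}\ge\frac n{44\Lambda^4}.$$

**Conclusion.** Suppose a method uses at most $N$ passes, with $1\le N\le n/4$, and succeeds with probability $2/3$ on every admissible input. On other inputs, stop it after $N$ passes. With positive probability, (10) holds, the method succeeds, and the conclusion of Lemma 3 holds for the unit vector just constructed. On that event,
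$$\frac{n}{120\Lambda^4}\le\Lambda\sqrt{Nn}.$$
Thus $N\ge n/(120\Lambda^5)^2$. Since $n=\lfloor\zeta\bar n\rfloor$, Theorems 2 and 3 follow. ∎
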